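# Softmax Prices versus Affine Prices: The Sample Complexity of Equilibrium Generators for Exchange Economies

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative adversarial equilibrium solver (Goktas et al., 2023) uses a sample of economies to fit a generator, which maps an economy to prices and allocations. We ask how many economies are needed to choose the generator's $\omega$ weights so that, with probability $1-\delta$, their expected exploitability per consumer is within $\varepsilon$ of that of the best weights. Throughout, consumption sets are convex and bounded, utilities are concave and Lipschitz, and every consumer can survive after giving up some fraction $s>0$ of their endowment.

For linear utilities, $m$ goods and consumption sets defined by $d$ linear requirements, the worst case over generators with constant algebraic degree and Lipschitz constant is

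$$\Theta\!\left(\frac{\omega\,\min\{m\log(d/m),\ \log(1/s)\}+\log(1/\delta)}{\varepsilon^2}\right),$$

provided that $m\ge4$, $d\ge 2m$, and $s,\varepsilon,\delta$ are below absolute constants. A softmax price layer attains the lower bound. With $d$ and $s$ unrestricted, a softmax generator with one weight and four goods cannot be learned from any number of samples. Hence no generalization bound can depend only on the covering numbers of the generator and discriminator classes.

In contrast, if the generator is $O(1)$-Lipschitz and its prices are affine in the weights up to normalization, then $O((\omega+\log(1/\delta))/\varepsilon^2)$ samples suffice, whatever $m$, $s$ and the consumption sets are. This rate is optimal. The algorithm that attains it is not efficient. Minimizing the empirical exploitability, on the other hand, can fail at every sample size, however ties are broken.

## 1 Introduction

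A platform that prices shared resources, or an analyst who compares policies, has to solve many related economies. This makes it attractive to train a solver once and reuse it. Goktas et al. (2023) proposed such a method, the *generative adversarial equilibrium solver* (GAES), for *pseudo-games*, in which each player's feasible set depends on what the others do. A generator predicts an action profile, and a discriminator looks for profitable deviations from it. With a perfect discriminator, the training loss is the *exploitability*: the total gain available from unilateral deviations. The main application is the exchange economy of Arrow and Debreu (1954), for which the generator predicts prices through a softmax layer.

A trained solver is useful only if it generalizes to new economies. Goktas et al. point out that exploitability in pseudo-games need not be Lipschitz, which obstructs the usual arguments. They therefore bound the generalization error of the regret against the discriminator, in terms of the covering numbers of the two hypothesis classes. This leaves open whether the loss of Lipschitz continuity has a real statistical cost.

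We show that it does, and that the cost depends on how the generator represents prices. The prices at which a consumer cannot exceed a given utility form a convex set. A softmax layer moves prices along a curve, which can enter and leave such a set exponentially many times. An affine layer moves them along a line, which enters at most once.

### 1.1 Contributions

We study the learning problem of Goktas et al., in which the learner must return weights for the given generator. All results assume convex consumption sets in the unit cube, concave 1-Lipschitz utilities, and a positive *slack* $s$, the fraction of the endowment that a consumer can do without.

**A tight bound for algebraic generators.** Consider linear utilities, $m\ge4$ goods, $d\ge2m$ linear requirements per consumer, and sufficiently small $s,\varepsilon,\delta$. Let

$$\kappa=\min\{m\log(d/m),\ \log(1/s)\}.$$

For a particular softmax generator with $\omega$ weights, every learner needs $\Omega((\omega\kappa+\log(1/\delta))/\varepsilon^2)$ samples (Theorem 1). The same number suffices for every generator with constant degree and Lipschitz constant (Theorem 2).

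The construction has two further consequences. The uniform generalization bound of Goktas et al. (Theorem 4.2 of the arXiv version) is false without a further assumption on the discriminator (Corollary 1). And minimizing the empirical exploitability to within an additive constant is NP-hard for a single weight, when the number of goods is part of the input (Corollary 2).

**An optimal learner for affine prices.** Suppose that the generator is $O(1)$-Lipschitz and its prices are affine in the weights up to normalization. Then the factor $\kappa$ disappears, even for non-polyhedral consumption sets and arbitrarily small slack (Theorem 3). The GAES objective does not achieve this. For one such generator with two weights, and every sample size, there is a distribution on which, with probability at least $1/2$, every empirical minimizer is suboptimal by a constant (Theorem 4).

The negative results rely on consumers who are close to subsistence. Consumption sets that contain the origin have $s=1$, so these results do not apply to the economies in the experiments of Goktas et al.

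### 1.2 Additional Related Work

Duan et al. (2023) give covering-number bounds for learned Nash solvers in normal-form games, where exploitability is Lipschitz. Hsu et al. (2016) and Jha and Zick (2019) study market equilibria when buyers or bundles are sampled. We know of no earlier sample lower bound for the problem of Goktas et al.

The algebraic half of Theorem 2 follows Goldberg and Jerrum (1995) and the treatment of parametric linear programs by Sakaue and Oki (2024). Theorem 1 uses bit extraction (see Bartlett et al., 2019). Le et al. (2026) apply that technique to losses defined by a non-convex polynomial optimization problem. In our setting, the digits must be read by a linear program with nonnegative requirements, in which the weight affects only the budget constraint. That small linear systems can describe polygons with exponentially many sides is classical (Amenta and Ziegler, 1999; Ben-Tal and Nemirovski, 2001).

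Shalev-Shwartz et al. (2010) exhibit learnable problems on which empirical minimization fails. Feldman (2016) does so for bounded non-Lipschitz convex losses in the plane, which is the closest precedent for Theorem 4.

Theorem 3 builds on two known ideas. One is the Helly argument of scenario optimization (Calafiore and Campi, 2005; Campi and Garatti, 2011). The other is to generate candidates from one sample and validate them on another (Hopkins et al., 2022). Used directly, these lose a factor $\log(1/\varepsilon)$, which agnostic compression schemes cannot avoid in general (Hanneke and Kontorovich, 2019). We remove it with a packing bound for near-optimal weights, in the spirit of Haussler (1995).

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{0,\dots,n-1\}$, $\Delta_m$ for the probability simplex in $\mathbb R^m$, and $y_+=\max\{y,0\}$. The symbol $\log$ denotes the base-2 logarithm. Asymptotic notation hides only absolute constants. We make the usual measurability assumptions.

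### 2.2 Exchange Economies and Generators

An **economy** $G$ has $n$ consumers and $m$ goods. Consumer $i$ has:

- a closed convex consumption set $X_i\subseteq[0,1]^m$;
- a strictly positive endowment $e_i\in X_i$;
- a concave utility $u_i:[0,1]^m\to[0,1]$ that is 1-Lipschitz in $\|\cdot\|_\infty$.

The economy has **slack** $s\in(0,1]$ if $(1-s)e_i\in X_i$ for all $i$. Every economy is assumed to have some positive slack. This is a form of the survival assumption of Arrow and Debreu, and it makes the budget correspondences continuous. The description of an economy may also carry an integer **label**, such as the marketplace it comes from.

An economy is **linear with $d$ requirements** if each $u_i$ is linear and $X_i=\{x\in[0,1]^m:A_ix\ge c_i\}$, where $A_i$ is a nonnegative matrix with at most $d$ rows. We write $\Gamma(n,m,d,s)$ for the class of such economies with slack $s$.

In the associated pseudo-game, consumer $i$ chooses $x_i\in X_i$ subject to $p\cdot x_i\le p\cdot e_i$. A seller chooses $p\in\Delta_m$ to maximize $p\cdot Z$, where $Z=\sum_i(x_i-e_i)$. The **indirect utility** of consumer $i$ is

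$$v_i(p)=\max\{u_i(x):x\in X_i,\ p\cdot x\le p\cdot e_i\}.$$

The **exploitability** of a feasible profile, measured per consumer, is

$$\varphi^G(p,x)=\frac1n\sum_iv_i(p)+g(p,x),\qquad g(p,x)=\frac1n\Big(\max_jZ_j-p\cdot Z-\sum_iu_i(x_i)\Big). \tag{1}$$

It lies in $[0,3]$ and vanishes exactly at the generalized Nash equilibria.

A **generator** assigns a feasible profile $h(G;w)=(p(G;w),x(G;w))$ to each economy $G$ and each weight vector $w\in W=[0,1]^\omega$. We write $\varphi^G(w)=\varphi^G(h(G;w))$. Its mean under a distribution $\mathcal D$ is $\overline\varphi(w)$, and its average over a sample is $\widehat\varphi(w)$. A weight vector $w$ is **$\varepsilon$-optimal** if $\overline\varphi(w)\le\inf_W\overline\varphi+\varepsilon$.

An **$(\varepsilon,\delta)$-learner** for a generator on a class $\Gamma$ receives $N$ independent economies from an unknown distribution $\mathcal D$ on $\Gamma$. For every $\mathcal D$, it must return an $\varepsilon$-optimal $w$ with probability at least $1-\delta$. It may be randomized and use unlimited computation.

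### 2.3 Mathematical Preliminaries

We use three standard facts.

**Fact 1** (Anthony and Bartlett, 1999, Theorem 5.2). Let $\varepsilon,\delta<1/64$. Agnostically learning the class of all Boolean functions on $V\ge1$ points, to excess error $\varepsilon$ with probability $1-\delta$, requires $\Omega((V+\log(1/\delta))/\varepsilon^2)$ examples.

**Fact 2** (Dudley, 1967; Haussler, 1995). Consider a class of functions with values in $[-3,3]$. With probability $1-\delta$, all empirical means over $N$ samples are within $2\mathfrak R_N+O(\sqrt{\log(2/\delta)/N})$ of their expectations, where $\mathfrak R_N$ is the Rademacher complexity. This complexity is subadditive and positively homogeneous in the class. It is $O(\sqrt{V/N})$ if the pseudo-dimension is at most $V$. It is $O(\sqrt{\omega\log(2K)/N})$ if the class is indexed by $w\in W$ and is $K$-Lipschitz in $w$ for $\|\cdot\|_\infty$, with $K\ge1$.

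**Fact 3** (Goldberg and Jerrum, 1995). Consider a class of functions with $\omega$ real parameters. Suppose that, for every input and threshold, the signs of at most $P$ polynomials of degree at most $D$ in the parameters determine whether the function exceeds the threshold. Then the pseudo-dimension is $O(\omega\log(2PD))$.

## 3 Sample Complexity with Softmax Prices

All proofs for this section and the next are in Appendix A.

### 3.1 A Consumer Who Reads Digits

For $t\in[1,2]$, let $p(t)\in\Delta_m$ be proportional to $(1,t,t^2,1,\dots,1)$. On an economy with label $\ell\in[\omega]$, the **softmax generator** predicts no trade, $x_i=e_i$, at the prices

$$p(2^{w_\ell})=\operatorname{softmax}\big(w_\ell\ln2\cdot(0,1,2,0,\dots,0)\big).$$

This profile is feasible in every economy. Although the generator is smooth, a single consumer's regret can test many digits of a weight.

**Lemma 1 (Digit Tests).** *Let $k\ge1$, $b\ge2$ and $m\ge2k+2$ be integers. There are maps $\mathrm{enc}:[b]^k\to[1,17/16]$ and $\mathrm{dec}:[1,2]\to[b]^k$, with $\mathrm{dec}(\mathrm{enc}(a))=a$, that have the following property. For every nonempty product set $S=S_1\times\dots\times S_k\subseteq[b]^k$, there is an economy $G_S\in\Gamma(1,m,2bk,b^{-20k})$ such that $\Phi_S(t)=\varphi^{G_S}(p(t),e)$ satisfies:*

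1. *$\Phi_S(t)\ge1/16$ for all $t\in[1,2]$;*
2. *$\Phi_S(\mathrm{enc}(a))=1/16$ for all $a\in S$;*
3. *$\Phi_S(t)=1/8$ whenever $\mathrm{dec}(t)\notin S$.*

Part 3 covers every real $t$, so a learner gains nothing by choosing a weight between two codewords.

### 3.2 Generalization Bounds

**Theorem 1 (Lower Bound).** *Let $n,\omega\ge1$, $m\ge4$, $d\ge2m$, $0<s\le2^{-20}$ and $0<\varepsilon,\delta<2^{-10}$. Every $(\varepsilon,\delta)$-learner for the softmax generator on $\Gamma(n,m,d,s)$ uses*

$$\Omega\!\left(\frac{\omega\min\{m\log(d/m),\ \log(1/s)\}+\log(1/\delta)}{\varepsilon^2}\right)$$

*samples.*

The matching upper bound holds under the following assumption.

**Assumption 1.** There are $D,L\ge1$ such that for every economy:

1. (Algebraic degree) The outputs of the generator are ratios of polynomials of degree at most $D$ in $(2^{w_0},\dots,2^{w_{\omega-1}})$, with a common positive denominator.
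2. (Lipschitz continuity) The natural logarithms of the prices, and the allocations, are $L$-Lipschitz in $w$, with all distances measured in $\|\cdot\|_\infty$.

The softmax generator satisfies Assumption 1 with $D=L=2$.

**Theorem 2 (Upper Bound).** *Suppose that Assumption 1 holds and $d\ge2m$. For every distribution on $\Gamma(n,m,d,s)$ and all $\varepsilon,\delta\in(0,1)$, a sample of size*

$$O\!\left(\frac{\omega\min\{m\log(d/m)+\log D,\ \log(2L/s)\}+\log(1/\delta)}{\varepsilon^2}\right)$$

*satisfies $\sup_W|\widehat\varphi-\overline\varphi|\le\varepsilon/2$ with probability at least $1-\delta$. On that event, every empirical minimizer is $\varepsilon$-optimal.*

### 3.3 Consequences for Adversarial Training

A discriminator $f$ maps an economy and a profile to one feasible deviation per player. The *cumulative regret* $\psi^G(w,f)$ is the total gain from these deviations at $h(G;w)$. Theorem 4.2 of Goktas et al. gives a sample size at which the empirical and expected cumulative regrets are within $\varepsilon$. That size depends only on $\varepsilon$, $\delta$ and the covering numbers of the two classes. Its proof, and its use for training, concern all pairs of hypotheses simultaneously. No bound of this form can hold.

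**Corollary 1 (Covering Numbers Do Not Suffice).** *Consider the softmax generator with one weight, on linear economies with one consumer, four goods, and unrestricted $d$ and $s>0$. Its $r$-covering number is $O(1/r)$ for $r\le1$, but it has no $(\varepsilon,\delta)$-learner for $\varepsilon,\delta<2^{-10}$.*

*Moreover, there is a single discriminator $f$, infinitely differentiable in the profile, with the following property. For every $N$, there is a distribution such that, on every sample of size $N$, the empirical and expected values of $\psi^G(w,f)$ differ by more than $1/50$ for some $w$.*

**Remark 1.** The argument of Goktas et al. treats $f(G,h(G))$ and $f(G,h'(G))$ as close whenever $h$ and $h'$ are close. This step is valid if the discriminators share a Lipschitz constant, which then enters the bound. For accurate discriminators, that constant can be exponentially large. In the proof of Lemma 1, two codewords that differ by one in the last digit are less than $b^{-k}$ apart. Some economy has exploitability $1/16$ at one of them and $1/8$ at the other. A discriminator that is accurate to within $1/100$ therefore has Lipschitz constant $\Omega(b^k)$ in $t$.

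The same economies limit any improvement of the convergence guarantee of Goktas et al. from stationary points to minima, once softmax prices are allowed.

**Corollary 2 (Training One Weight).** *Given a list of one-consumer linear economies with rational data, it is NP-hard to find a rational $t\in[1,2]$ at which the average exploitability of $(p(t),e)$ is within $1/2000$ of its minimum.*

## 4 Sample Complexity with Affine Prices

We now allow arbitrary economies as defined in Section 2.2, and restrict the price layer instead.

**Assumption 2.** There is an $L\ge1$ such that for every economy:

1. (Affine prices) $p(G;w)=q(w)/\|q(w)\|_1$ for some affine map $q:W\to\mathbb R^m_+\setminus\{0\}$, which may depend on $G$.
2. (Lipschitz continuity) Both $\|p(G;w)-p(G;w')\|_1$ and $\max_i\|x_i(G;w)-x_i(G;w')\|_\infty$ are at most $L\|w-w'\|_\infty$.

The allocations need not be affine, and the exploitability need not be convex.

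### 4.1 Training Algorithm

Under Assumption 2, the weights at which a consumer's indirect utility is at most a given level form a closed convex set (Lemma 2 below). Algorithm 1 uses a first sample to build finitely many candidates from such sets. It then compares the candidates on a second sample.

> **Algorithm 1: Candidate Selection and Validation**
>
> **Inputs:** a resolution $\gamma\in(0,1]$ and sample sizes $M\ge\omega$ and $N$.
>
> 1. For each $r\in[M]$, independently draw an economy $G_r\sim\mathcal D$, a uniform consumer $i_r$ and a uniform level $\tau_r\in[0,1]$. Set $C_r=\{w\in W:v_{i_r}(p(G_r;w))\le\tau_r\}$.
> 2. Divide $W$ into $\lceil8L/\gamma\rceil^\omega$ equal closed cubes.
> 3. For a cube $Q$ and a set $J\subseteq[M]$, let $\pi(Q,J)$ be the point of least Euclidean norm in $Q\cap\bigcap_{r\in J}C_r$, when this set is nonempty. Let $\mathcal K$ be the set of all points $\pi(Q,J)$ with $|J|\le\omega$.
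> 4. Draw $N$ new economies, and return a point of $\mathcal K$ with the least average exploitability on them.

The number of candidates is exponential in $\omega$, so our guarantee is only statistical.

### 4.2 Generalization Bounds

**Theorem 3 (Optimal Learning with Affine Prices).** *Suppose that Assumption 2 holds, and let $\varepsilon,\delta\in(0,1/4]$. With suitable inputs, Algorithm 1 is an $(\varepsilon,\delta)$-learner on the class of all economies with $n$ consumers and $m$ goods, and it uses*

$$O\!\left(\frac{\omega\log(2L)+\log(1/\delta)}{\varepsilon^2}\right)$$

*samples. Conversely, for every $\omega$ there is a generator with $L=2$, on economies with two goods, for which every learner needs $\Omega((\omega+\log(1/\delta))/\varepsilon^2)$ samples when $\varepsilon,\delta<2^{-10}$.*

**Remark 2.** The upper bound uses only that the loss is a bounded Lipschitz function plus an average of $[0,1]$-valued functions with closed convex sublevel sets. It therefore also gives the rate $O((\omega+\log(1/\delta))/\varepsilon^2)$ for the stochastic minimization of $[0,1]$-valued, lower semicontinuous, quasi-convex losses on a cube.

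Algorithm 1 cannot be replaced by minimization of the empirical exploitability over $W$, which is the GAES objective with a perfect discriminator.

**Theorem 4 (Failure of Empirical Minimization).** *There is a generator with $\omega=2$ that satisfies Assumption 2 with $L=2$ and has the following property. For every $N\ge1$, there is a distribution on linear economies with one consumer and four goods such that, with probability at least $1/2$ over $N$ samples, no minimizer of $\widehat\varphi$ is $(1/50)$-optimal.*

## 5 Conclusion

For generators with constant degree and Lipschitz constant, and within the parameter range of Theorem 1, the budget constraint multiplies the worst-case sample cost of each weight by $\min\{m\log(d/m),\log(1/s)\}$. The lower bound holds for every learner, so no choice of discriminator avoids it. Affine prices remove this factor, but empirical minimization alone does not realize the gain.

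We leave open the tight rate when $d<2m$, and the tight rate for softmax layers with arbitrary real features, which need not be algebraic. We also do not know when the rate of Theorem 3 can be attained efficiently.

## A Omitted Results and Proofs

### A.1 Indirect Utility

We begin with two properties of a single consumer and drop the index $i$. The first is the classical quasi-convexity of indirect utility.

**Lemma 2.**

*(a) For every level $\tau$ and every $p\in\Delta_m$, we have $v(p)\le\tau$ if and only if $p\cdot(x-e)\ge0$ for all $x\in X$ with $u(x)>\tau$. Moreover, $v$ is continuous.*

*(b) If the economy has slack $s$ and $\|\ln p-\ln p'\|_\infty\le\alpha$, then $|v(p)-v(p')|\le2\alpha/s$.*

*Proof.* (a) If $v(p)\le\tau$, then every $x$ with $u(x)>\tau$ is unaffordable. If $v(p)>\tau$, mix an optimal bundle with a small amount of $(1-s)e$. Since $p\cdot e>0$, this gives an $x\in X$ with $u(x)>\tau$ and $p\cdot(x-e)<0$.

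The sublevel sets of $v$ are therefore closed. Its superlevel sets are closed because $X$ is compact. Hence $v$ is continuous.

(b) Let $x$ be optimal at $p$, and let $E=\exp(2\alpha)$. Then $p'\cdot x\le E\,p'\cdot e$. Put $\theta=(E-1)/(E-1+s)$, so that $(1-\theta)E+\theta(1-s)=1$. The bundle $(1-\theta)x+\theta(1-s)e$ is affordable at $p'$, and by concavity its utility is at least $v(p)-\theta$. Since $E-1+s\ge sE$, we have $\theta\le(1-1/E)/s\le2\alpha/s$. The claim follows by symmetry. ∎

### A.2 The Digit Tests

*Proof of Lemma 1.* **Encoding.** Set

$$\lambda=\frac1{4k^2},\qquad q_j=\lambda(4b)^{-j}\quad(0\le j\le k),\qquad\mu=\frac{q_k^2}{16}.$$

Let $I_j=[0,q_j/4]$ for $0\le j<k$, and let $I_k=\{0\}$. For $a=(a_1,\dots,a_k)\in[b]^k$, put $r_j(a)=\sum_{i>j}a_iq_i$. Since $(b-1)/(4b-1)<1/4$, we have $r_j(a)\in I_j$. Define $\mathrm{enc}(a)=1+r_0(a)$, which is at most $17/16$.

**Decoding.** Given $t\in[1,2]$, let $\rho_0=\min\{t-1,\lambda\}$. For $j=1,\dots,k$, find the point of $\bigcup_{c\in[b]}(cq_j+I_j)$ nearest to $\rho_{j-1}$, taking the smaller point in a tie. Write it as $a_jq_j+\rho_j$ with $\rho_j\in I_j$. Set $\mathrm{dec}(t)=(a_1,\dots,a_k)$.

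The sets $cq_j+I_j$ are at distance at least $3q_j/4$ from each other, so $\mathrm{dec}(\mathrm{enc}(a))=a$. For all $c\in[b]$ and $r\in I_j$, we claim that

$$(cq_j+r-\rho_{j-1})^2-(r-\rho_j)^2\ \ge\ \mu\,\mathbf 1[c\ne a_j]. \tag{2}$$

If $c=a_j$, this holds because projecting $\rho_{j-1}$ onto an interval does not increase its distance to any point of that interval. If $c\ne a_j$, the first square is at least $(3q_j/8)^2$ and the second is at most $(q_j/4)^2$. Their difference is at least $5q_j^2/64\ge\mu$.

**The economy.** The utility is $u(x)=(x_2+x_3)/2$. The endowment is $7/8$ of goods 2 and 3, $1/2$ of each other good in $[2k+2]$, and $1/m$ of each remaining good.

We describe a bundle by its net trade $z=x-e$. Up to a positive factor, the cost of $z$ at $p(t)$ is

$$\mathrm{cost}_z(t)=\sum_{i\ne1,2}z_i+z_1t+z_2t^2.$$

Let $\sigma=\sum_iz_i=\mathrm{cost}_z(1)$ and $Y=\sigma+\mu(1/8-z_2-z_3)$. Define

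$$\begin{aligned}
P_0(r)&=\mathrm{cost}_z(1+r)-\sigma=(z_1+2z_2)r+z_2r^2,\\
P_j(r)&=(z_{2j+2}+z_{2j+3}\,r)/k+z_2r^2\qquad(1\le j<k),\\
P_k(r)&=0.
\end{aligned}$$

The consumption set consists of the $x\in[0,1]^m$ that satisfy

$$P_{j-1}(cq_j+r)-P_j(r)+Y/k\ \ge\ 0\qquad(1\le j\le k,\ c\in S_j,\ r\in I_j). \tag{3}$$

For $j<k$ the terms in $r^2$ cancel, so it suffices to impose (3) at the two endpoints of $I_j$. For $j=k$, only $r=0$ occurs. There are thus at most $2bk$ requirements, each affine in $z$.

In each requirement, $\sigma/k$ contributes $1/k$ to the coefficient of every good. Since $0\le r\le cq_j+r\le1/16$, the other terms contribute between $-1/k$ and $1$. So all coefficients lie in $[0,2]$.

At $z=0$, the left side of (3) equals $\mu/(8k)$. Since $\|e\|_1\le4k$, it remains nonnegative at $z=-se$ whenever

$$s\le\frac{\mu}{64k^2}=\frac{1}{2^{14}k^6(4b)^{2k}}.$$

This bound is at least $b^{-20k}$, because $2^{14}k^6\le b^{14k}$ and $4b\le b^3$. Hence $G_S\in\Gamma(1,m,2bk,b^{-20k})$.

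At $x=e$ the seller has no regret. Thus $\Phi_S(t)$ is the maximum of $(z_2+z_3)/2$ over feasible trades with $\mathrm{cost}_z(t)\le0$. The cube forces $z_2,z_3\le1/8$, so $\Phi_S(t)\le1/8$.

**Part 1.** Take $z_3=1/8$, $z_0=-1/8$ and all other coordinates zero. This trade costs nothing, and both $Y$ and every $P_j$ vanish. It is therefore feasible, and it gains $1/16$.

**Part 2.** Let $a\in S$. Sum (3) over $j$, with $c=a_j$ and $r=r_j(a)$. Since $a_jq_j+r_j(a)=r_{j-1}(a)$, the sum telescopes to $P_0(r_0(a))+Y\ge0$. That is,

$$\mathrm{cost}_z(\mathrm{enc}(a))\ \ge\ \mu\,(z_2+z_3-1/8). \tag{4}$$

So no affordable trade gains more than $1/16$.

**Part 3.** Let $\mathrm{dec}(t)=a$, with remainders $\rho_j$, and fix $j^*$ with $a_{j^*}\notin S_{j^*}$. We construct a feasible trade of zero cost with $z_2=z_3=1/8$.

Goods outside $[2k+2]$ are not traded. Put $z_1=-(1+\rho_0+t)/8$. The coordinate $z_0$ will be chosen last, so that $\sigma=\rho_0(t-1)/8$. These choices give

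$$\mathrm{cost}_z(1+r)=\tfrac18(r-\rho_0)(r-t+1),\qquad Y=\sigma-\mu/8.$$

In particular, $\mathrm{cost}_z(t)=0$.

Let $R_j=P_j+(1-j/k)Y$. Then (3) reads $R_{j-1}(cq_j+r)\ge R_j(r)$. For $1\le j<k$, choose

$$z_{2j+3}=-\frac{k\rho_j}4,\qquad z_{2j+2}=k\left(\frac{\rho_j^2-\mu\mathbf 1[j<j^*]}8-\Big(1-\frac jk\Big)Y\right).$$

This gives

$$8R_j(r)=(r-\rho_j)^2-\mu\,\mathbf 1[j<j^*]. \tag{5}$$

Equation (5) also holds for $j=k$ at $r=0$, where both sides vanish.

For $j=0$ and $r\in[0,\lambda]$, it holds with "$\ge$" in place of "$=$". Indeed, $8R_0(r)=(r-\rho_0)(r-t+1)-\mu$, and either $\rho_0=t-1$ or $r\le\rho_0\le t-1$.

Combining (2) and (5), we obtain

$$8\big(R_{j-1}(cq_j+r)-R_j(r)\big)\ \ge\ \mu\,\mathbf 1[c\ne a_j]-\mu\,\mathbf 1[j=j^*].$$

For $c\in S_j$ the right side is nonnegative, because $c\in S_{j^*}$ implies $c\neq a_{j^*}$. So (3) holds.

It remains to check that $e+z\in[0,1]^m$. We have $-1/2\le z_1\le0$. Since $\rho_j,\mu\le\lambda$ and $|Y|\le\lambda/8$, each of $z_4,\dots,z_{2k+1}$ has absolute value at most $k\lambda/4$. Their absolute values therefore sum to at most $k^2\lambda/2=1/8$. Finally,

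$$z_0=\sigma+\frac{\rho_0+t-1}8-\sum_{i=4}^{2k+1}z_i,$$

so $|z_0|\le1/32+5/32+1/8<1/2$. The trade is feasible and gains $1/8$. ∎

When $b=2^\beta$, we identify $[b]^k$ with $\{0,1\}^B$, where $B=k\beta$. For $j\in[B]$ and $y\in\{0,1\}$, the words whose bit $j$ equals $y$ form a product set. We write $G_{j,y}$ for the corresponding economy. By Lemma 1,

$$\varphi^{G_{j,y}}(p(t),e)\ \ge\ \frac1{16}+\frac1{16}\,\mathbf 1[\text{bit }j\text{ of }\mathrm{dec}(t)\text{ is not }y], \tag{6}$$

with equality whenever $t$ is a codeword.

### A.3 Proofs for Section 3

*Proof of Theorem 1.* Let

$$k_0=\lfloor m/2\rfloor-1,\qquad\beta_0=\lfloor\log(d/m)\rfloor,\qquad B_0=\lfloor\log(1/s)/20\rfloor.$$

All three are at least 1. Choose $\beta=\min\{\beta_0,B_0\}$, $k=\min\{k_0,\lfloor B_0/\beta\rfloor\}$ and $b=2^\beta$. Then $2k+2\le m$, $2bk\le d$ and $b^{-20k}\ge s$. Moreover,

$$B=k\beta\ge\min\{k_0\beta_0,\ B_0/2\}\ge\kappa/80.$$

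Let $G_{\ell,j,y}$ consist of $n$ copies of the consumer of $G_{j,y}$, with label $\ell$. It lies in $\Gamma(n,m,d,s)$ and still satisfies (6).

Any learner for the generator now yields an agnostic learner for the Boolean functions on $[\omega]\times[B]$. Replace each example $((\ell,j),y)$ by the economy $G_{\ell,j,y}$. From the output $w$, return the function that maps $(\ell,j)$ to bit $j$ of $\mathrm{dec}(2^{w_\ell})$.

By (6), this function has classification error at most $16\overline\varphi(w)-1$. Every Boolean function arises from a vector of codewords, for which equality holds. Hence an $\varepsilon$-optimal $w$ gives excess classification error at most $16\varepsilon<1/64$. Apply Fact 1 with $V=\omega B$. ∎

*Proof of Theorem 2.* We bound the Rademacher complexity in two ways. The theorem then follows from Fact 2.

First, if $\|\ln p-\ln p'\|_\infty\le\alpha$, then $\|p-p'\|_1\le2\alpha$. So the term $g$ in (1) is $5L$-Lipschitz in $w$. By Lemma 2(b), $\varphi^G$ is $(7L/s)$-Lipschitz. This gives $\mathfrak R_N=O(\sqrt{\omega\log(2L/s)/N})$.

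Second, fix an economy, a consumer $i$ and a threshold $\tau$. The value $v_i(p(G;w))$ is the optimum of a linear program over a nonempty polytope in $\mathbb R^m$. The polytope is defined by $K\le d+2m+1\le3d$ inequalities. Only the budget inequality depends on $w$. After clearing denominators, its coefficients have degree at most $D$ in the variables $2^{w_\ell}$.

The optimum exceeds $\tau$ exactly when some $m$ linearly independent inequalities meet at a feasible point of utility greater than $\tau$. By Cramer's rule, this is determined by the signs of at most $(K+2)\binom Km$ polynomials of degree at most $2D$. Likewise, the signs of $m$ polynomials of degree at most $2D$ determine whether $g>\tau$.

By Fact 3, the class of each $v_i$ and the class of $g$ have pseudo-dimension at most

$$V=O\big(\omega(m\log(d/m)+\log D)\big).$$

By (1) and subadditivity, $\mathfrak R_N=O(\sqrt{V/N})$. ∎

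*Proof of Corollary 1.* The generator is $O(1)$-Lipschitz in its weight, uniformly over economies. This gives the covering number. Theorem 1, with $d\to\infty$ and $s\to0$, rules out a learner.

To construct $f$, fix an economy. By Lemma 2(a), for each $p$ there is a bundle $x\in X$ with $u(x)>v(p)-1/100$ and $p\cdot x<p\cdot e$. Both inequalities persist in a neighborhood of $p$. Cover $\Delta_m$ by finitely many such neighborhoods, and average their bundles with a smooth partition of unity.

The result is a smooth function of $p$ whose values are affordable and within $1/100$ of optimal. Let $f$ output this bundle and leave the price unchanged. The seller has no regret at $x=e$, so

$$\varphi^G(w)-1/100\le\psi^G(w,f)\le\varphi^G(w).$$

Now take $k=1$ and $B=2N$, and let $\mathcal D$ be uniform on the economies $G_{j,1}$. Given a sample, choose the codeword whose 1-bits are exactly the sampled indices. By (6), its empirical exploitability is $1/16$, and its expected exploitability is at least $3/32$. The two cumulative regrets therefore differ by at least $1/32-1/100>1/50$. ∎

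*Proof of Corollary 2.* Take a graph on the vertices $1,\dots,k$ with at least one edge, and set $b=2$ and $m=2k+2$. For each orientation $(i,j)$ of each edge, include the economy $G_S$ with $S=\{a:a_i=0,\ a_j=1\}$. These economies and the map $\mathrm{dec}$ are computable in polynomial time.

Let $\mathrm{cut}(a)$ be the fraction of edges cut by $a$. By Lemma 1, the average exploitability at $t$ is at least $1/8-\mathrm{cut}(\mathrm{dec}(t))/32$, with equality at codewords. An additive error of $1/2000$ therefore yields a cut within $0.016$ of the maximum fraction. That maximum is at least $1/2$, so the approximation ratio is at least $0.968$. Achieving any constant ratio above $16/17$ is NP-hard (Håstad, 2001). ∎

### A.4 Proofs for Section 4

Suppose that Assumption 2 holds. By Lemma 2(a), each set $C_r$ is the intersection of $W$ with closed half-spaces $\{w:q(w)\cdot(x-e)\ge0\}$. It is therefore closed and convex. The term $g$ in (1) is $4L$-Lipschitz in $w$. The candidate set satisfies

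$$|\mathcal K|\le(9L/\gamma)^\omega\,(3M/\omega)^\omega. \tag{7}$$

Say that $w'$ **$\gamma$-dominates** $w$ if

$$\mathbb E_{G\sim\mathcal D}\big(\varphi^G(w')-\varphi^G(w)\big)_+\le\gamma.$$

We first show that any fixed weight vector is likely to be dominated by a candidate. For near-optimal weights, domination implies closeness, so the near-optimal set has small packing numbers. This lets us apply chaining in the validation step.

**Lemma 3 (Domination).** *Fix $w\in W$. If $M\ge100(\omega+\ln(1/\delta))/\gamma^2$, then with probability at least $1-\delta$ some point of $\mathcal K$ $\gamma$-dominates $w$.*

*Proof.* Fix a cube $Q$ that contains $w$. Let $R=\{r:w\in C_r\}$ and $w'=\pi(Q,R)$.

The convex set $\{y\in Q:\|y\|_2<\|w'\|_2\}$ and the sets $C_r$ with $r\in R$ have empty intersection. By Helly's theorem, some subfamily of at most $\omega+1$ of them has empty intersection. The first set belongs to this subfamily, because all the others contain $w$. Hence $w'=\pi(Q,J)$ for some $J\subseteq R$ with $|J|\le\omega$, and so $w'\in\mathcal K$.

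Let $C$ be an independent copy of $C_r$. For $y\in W$, define

$$\mathrm{err}(y)=\Pr[w\in C,\ y\notin C]=\mathbb E\,\frac1n\sum_i\big(v_i(p(G;y))-v_i(p(G;w))\big)_+.$$

The second equality holds because the consumer and the level are uniform.

By construction, no sampled set contains $w$ and misses $w'$. Fix $J$ with $|J|\le\omega$, and condition on the sets indexed by $J$. Suppose that $\pi(Q,J)$ exists and $\mathrm{err}(\pi(Q,J))>\gamma/2$. The probability that no other sampled set contains $w$ and misses $\pi(Q,J)$ is then at most $\exp(-\gamma(M-\omega)/2)$. A union bound over $J$ gives

$$\Pr[\mathrm{err}(w')>\gamma/2]\le(3M/\omega)^\omega\exp(-\gamma(M-\omega)/2).$$

We have $\omega\ln(3M/\omega)\le2\sqrt{M\omega}\le\gamma M/5$ and $\omega\le M/100$. So this probability is at most $\exp(-\gamma M/4)\le\delta$.

Finally, $g$ varies by at most $\gamma/2$ on $Q$. By (1), $w'$ $\gamma$-dominates $w$ whenever $\mathrm{err}(w')\le\gamma/2$. ∎

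Let $\mathrm{dist}(w,w')=\mathbb E|\varphi^G(w)-\varphi^G(w')|$.

**Lemma 4 (Packing of Near-Optimal Weights).** *Let $\gamma\in(0,1]$. A set of $\gamma$-optimal weight vectors with pairwise distances greater than $6\gamma$ has at most $(2^{14}L/\gamma^3)^\omega$ elements.*

*Proof.* It suffices to consider a finite such set. Generate $\mathcal K$ with $M=\lceil200\omega/\gamma^2\rceil$. By Lemma 3 with $\delta=1/2$, each point of the set is $\gamma$-dominated by a candidate with probability at least $1/2$. So there is an outcome in which at least half of the points are dominated.

Suppose that $w$ is $\gamma$-optimal and $w'$ $\gamma$-dominates it. Then

$$\mathrm{dist}(w,w')=2\,\mathbb E\big(\varphi^G(w')-\varphi^G(w)\big)_++\overline\varphi(w)-\overline\varphi(w')\le3\gamma.$$

No candidate can therefore dominate two points of the set. So the set has at most $2|\mathcal K|$ elements, and (7) gives the bound. ∎

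*Proof of Theorem 3.* **Upper bound.** Let $\Lambda=\omega\log(2L)+\log(1/\delta)$. Run Algorithm 1 with

$$\gamma=\varepsilon/2,\qquad M=\lceil400(\omega+\ln(3/\delta))/\varepsilon^2\rceil,\qquad N=\lceil c\Lambda/\varepsilon^2\rceil,$$

where $c$ is a sufficiently large absolute constant.

The function $\overline\varphi$ is continuous by Lemma 2(a) and bounded convergence, so it has a minimizer. Apply Lemma 3 to this minimizer. With probability at least $1-\delta/3$, the set $\mathcal K$ contains an $(\varepsilon/2)$-optimal point $w^\circ$. Condition on such a $\mathcal K$. By (7) and the inequality $\omega\ln(1+y/\omega)\le y$,

$$\ln|\mathcal K|=O(\Lambda\log(1/\varepsilon)).$$

Let $\widehat\varphi$ refer to the second sample, and let $\widehat w$ be the output. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/3$ we have $|\widehat\varphi-\overline\varphi|\le\sqrt\varepsilon/4$ on all of $\mathcal K$. This needs only $O(\Lambda\log(1/\varepsilon)/\varepsilon)$ samples, which is at most $N$. On this event, both $\widehat w$ and $w^\circ$ lie in

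$$\mathcal K^*=\{w\in\mathcal K:w\text{ is }\sqrt\varepsilon\text{-optimal}\}.$$

The set $\mathcal K^*$ does not depend on the second sample.

Let $T=\lfloor\log(1/\sqrt\varepsilon)\rfloor$. For $0\le j\le T$, let $\mathcal K_j$ be a maximal subset of $\mathcal K^*$ with pairwise distances greater than $6\cdot2^{-j}$. Let $\mathcal K_{T+1}=\mathcal K^*$. The set $\mathcal K_0$ is a single point, since all distances are at most 3.

For $j\le T$, every point of $\mathcal K^*$ is $2^{-j}$-optimal, so Lemma 4 bounds $|\mathcal K_j|$. Together with the bound on $|\mathcal K|$, this gives

$$H_j:=\ln\big(6\cdot2^{j+1}|\mathcal K_{j+1}|/\delta\big)=O((j+1)\Lambda)\qquad(0\le j\le T).$$

Give each $w\in\mathcal K_{j+1}$ a parent $w'\in\mathcal K_j$ at distance at most $6\cdot2^{-j}$. The variable $\varphi^G(w)-\varphi^G(w')$ lies in $[-3,3]$ and has second moment at most $18\cdot2^{-j}$. By Bernstein's inequality, its sample mean differs from its expectation by at most

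$$6\sqrt{2^{-j}H_j/N}+4H_j/N,$$

except with probability $2\exp(-H_j)$. Summed over all points and levels, these failure probabilities total at most $\delta/3$.

Now follow the parents from any point of $\mathcal K^*$ to $\mathcal K_0$. Along this path, $\widehat\varphi-\overline\varphi$ changes by at most

$$O\big(\sqrt{\Lambda/N}+(T+1)^2\Lambda/N\big)\le\varepsilon/4.$$

The last inequality holds because $(T+1)^2\varepsilon=O(1)$ and $c$ is large. Applying this to both $\widehat w$ and $w^\circ$ gives

$$\overline\varphi(\widehat w)-\overline\varphi(w^\circ)\le\widehat\varphi(\widehat w)-\widehat\varphi(w^\circ)+\varepsilon/2\le\varepsilon/2.$$

So $\widehat w$ is $\varepsilon$-optimal with probability at least $1-\delta$.

**Lower bound.** For $\ell\in[\omega]$ and $y\in\{0,1\}$, consider the economy with label $\ell$ and one consumer, where $X=[0,1]^2$, $e=(1/2,1/2)$ and $u(x)=x_y$. Let the generator output $x=e$ and $p=(1-w_\ell,w_\ell)$.

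The exploitability is $0$ if $p_y=1$, and it is $1/2$ if $p_y\le1/2$. So it is at least half the classification loss of the predictor $\ell\mapsto\mathbf 1[w_\ell>1/2]$, with equality when $w\in\{0,1\}^\omega$. Fact 1 applies with $V=\omega$, as in the proof of Theorem 1. ∎

*Proof of Theorem 4.* Put $t_1=1+w_0\in[1,2]$ and $t_2=1+3w_1\in[1,4]$. Let $s(G)$ be the largest slack of $G$. The generator outputs

$$p\propto(1,t_1,t_2,1),\qquad x_i=(1-\theta)e_i,\qquad\theta=\frac{s(G)\,(t_2-t_1^2)_+}{3000}.$$

This profile is feasible, $\theta\le1/1000$, and Assumption 2 holds with $L=2$.

Take $k=1$ and $B=N^2$, and let $\mathcal D$ be uniform on all $2B$ economies $G_{j,y}$. With probability at least $1/2$, the sampled indices $j$ are distinct. Assume this event.

*Every empirical minimizer has $\overline\varphi\ge3/32$.* The trade in Part 1 of Lemma 1 is affordable at every output of the generator. So the exploitability is always at least $1/16$, and it is strictly larger when $\theta>0$.

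Some codeword $t$ agrees with all the sampled bits, and $(t_1,t_2)=(t,t^2)$ then gives $\widehat\varphi=1/16$. Hence every empirical minimizer has $\theta=0$, that is, $t_2\le t_1^2$.

The word $\mathrm{dec}(t_1)$ fails the test of exactly half of the economies. In each of those, the trade constructed for $t_1$ in Part 3 of Lemma 1 has $z_2>0$. It therefore stays affordable when the relative price of good 2 falls from $t_1^2$ to $t_2$. Thus $\overline\varphi\ge\frac12\cdot\frac1{16}+\frac12\cdot\frac18=\frac3{32}$.

*The point $(t_1,t_2)=(1,4)$ does better.* Fix an economy $G_S$ in the support, and a codeword $t=\mathrm{enc}(a)\le17/16$ with $a\in S$. Suppose that a feasible affordable trade has $z_2+z_3>1/8$. Then $z_2>0$, and $\mathrm{cost}_z(t)>0$ by (4). Its cost at the prices $(1,1,4,1)$ satisfies

$$0\ \ge\ \mathrm{cost}_z(t)-z_1(t-1)+z_2(4-t^2)\ >\ -\frac1{32}+2z_2.$$

Hence $z_2<1/64$, and so $v(p)-u(e)\le1/16+1/128$.

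Replacing $e$ by $(1-\theta)e$ adds at most $\theta$ to the regret of the consumer and at most $\theta$ to that of the seller. The expected exploitability at this point is therefore at most

$$\frac1{16}+\frac1{128}+\frac1{500}<\frac3{32}-\frac1{50}.$$

So no empirical minimizer is $(1/50)$-optimal. ∎
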